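# Minding the gaps in deep greedy unfolding: Gap-free temperatures for Soft-OMP and Soft-IHT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft-OMP and Soft-IHT are relaxations of Orthogonal Matching Pursuit (OMP) and Iterative Hard Thresholding (IHT), governed by a temperature $\tau$. The existing approximation theorems require $\tau$ to lie below the smallest gap between competing scores along the exact run, and they give no lower bound for this gap. We remove that hypothesis when the data contain Gaussian noise of level $\sigma$. For an arbitrary signal and any real or complex matrix with a suitable restricted isometry property, $n$ iterations of Soft-OMP follow OMP with probability $1-p$ at temperature $p\sigma/n^2$, up to logarithmic factors. We prove that this rate is optimal up to such factors. For Soft-IHT, we replace a constant that is exponential in the depth by one that is independent of it. For sparse signals above the noise level, we also give a gap-free temperature valid at all depths.

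## 1. Introduction

Unrolling turns an iterative algorithm into a neural network with one layer per iteration. Its attraction is that the network may inherit the guarantees of the algorithm. Greedy sparse recovery algorithms resist this treatment, since they choose indices by sorting, and no useful gradient passes through such a choice.

Mohammad-Taheri, Colbrook and Brugiapaglia [9, 10] overcame this obstacle with *softsort* [12], obtaining *Soft-OMP* and *Soft-IHT*. They showed that these algorithms stay close to OMP and IHT if the temperature is small relative to the *global min-gap* of the exact run. However, this gap is known only after the run. There are exponentially many possible runs, so it might typically be exponentially small. The question matters because the Lipschitz constant of softsort scales like $1/\tau$.

In this paper we give admissible temperatures that do not involve the gap. The algorithms are left unchanged.

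### 1.1. Main contributions

1. We prove a gap-free approximation theorem for Soft-OMP, with no assumption on the signal (Theorem 3.2). Up to logarithms, and for a fixed failure probability, the temperature can be $\sigma/n^2$ under restricted isometry of order $O(n\log n)$, and $\sigma/n^3$ under order $12n$. It remains inverse polynomial under the sole condition $\delta_{2n}<1$ (Corollary 3.3).
2. We show that the rate $p\sigma/n^2$ cannot be improved, even for the identity matrix (Proposition 3.4).
3. We prove an approximation theorem for Soft-IHT that is uniform in the depth and involves only the leading gaps. We then bound these gaps from below (Theorem 3.7). This last bound is quasi-polynomial for signals of polynomial dynamic range, and we do not claim that it is sharp.

### 1.2. A look at related work

The closest results are the two main theorems of [9], recalled in Section 2.3. We know of no later improvement of them.

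The order in which OMP selects indices has been controlled for strongly decaying signals [4, 5], where the signal itself supplies the gaps. Yuan and Li [15] assume a thresholding margin and combine it with restricted contraction to compare two exact IHT runs. Theorem 3.7(i) adapts this idea to the dense iterates of Soft-IHT.

Our viewpoint is that of smoothed analysis [13]. For a single Gaussian vector, there are results on anti-concentration of the maximum [3], of order statistics [8] and of differences of maxima [2], and on near-maximal entries [17]. They do not apply directly to OMP after its first step, because the residual depends on earlier selections and is no longer Gaussian. Huang and Tikhomirov [7] treat a similar adaptivity in pivoted Gaussian elimination, for a random matrix. Here the matrix is fixed and may have far more columns than the noise has coordinates.

We borrow two further ideas. Deleting one competitor and varying its score comes from isolation and winner-gap arguments [1, 11]. Bounding a density by a tail probability is the Mills ratio argument used in [3]. The main new ingredient is Lemma B.3, which makes these ideas usable for an overcomplete matrix.

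### 1.3. Notation

Let $\mathbb F\in\{\mathbb R,\mathbb C\}$ and $[N]=\{1,\dots,N\}$. The matrix $A\in\mathbb F^{m\times N}$ has unit columns $a_1,\dots,a_N$. We write $\|\cdot\|$ for the Euclidean and operator norms, $e_j$ for the coordinate vectors, and $z_S$ for $z$ with its entries outside $S$ set to zero. We put $\operatorname{ph}(z)=z/|z|$ and $\operatorname{ph}(0)=1$. The orthogonal projector onto $\{a_j:j\in J\}^\perp$ is $R_J$.

The restricted isometry constant $\delta_s$, for $s\le N$, is the least $\delta$ such that $\big|\|Az\|^2-\|z\|^2\big|\le\delta\|z\|^2$ for all $s$-sparse $z$. We let $\alpha_s$ be the minimum of $\|Az\|$ over $s$-sparse unit vectors. Thus $1-\delta_s\le\alpha_s^2\le1$.

A *standard Gaussian* vector $\xi$ over $\mathbb F$ has independent $\mathcal N(0,1)$ real coordinates. A scalar standard Gaussian $\zeta$ satisfies $\mathbb P(|\zeta|\ge B)\le e^{-B^2/2}$ over either field, so

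$$\mathbb P(\|A^*\xi\|_\infty\ge B)\le Ne^{-B^2/2}.\tag{1.1}$$

### 1.4. Outline of the paper

Section 2 recalls the algorithms and their known guarantees. Section 3 states our results and sketches the main arguments, and Section 4 lists open questions. Complete proofs are in Appendices A–D.

## 2. Preliminaries

### 2.1. Sparse recovery

Our probabilistic statements concern observations

$$y=y_0+\sigma\xi,\tag{2.1}$$

where $y_0\in\mathbb F^m$ is fixed, $\sigma>0$ and $\xi$ is standard Gaussian. The usual model has $y_0=Ax$. Since $y_0$ is arbitrary, it may also contain deterministic errors, and $\sigma\xi$ may be a perturbation added by the user.

### 2.2. Greedy algorithms and their relaxations

For $v\in\mathbb R^N$, let $v_{(1)}\ge\dots\ge v_{(N)}$ be its sorted entries. The softsort matrix has entries

$$\operatorname{softsort}_\tau(v)_{r,j}=\frac{e^{-|v_{(r)}-v_j|/\tau}}{\sum_l e^{-|v_{(r)}-v_l|/\tau}}.$$

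Its first row is $\operatorname{softmax}(v/\tau)$.

**OMP and Soft-OMP.** Both start from zero. At step $i$, OMP computes

$$v^{(i)}=|A^*(y-Ax^{(i-1)})|,\qquad j^{(i)}=\operatorname{argmax}v^{(i)},\qquad S^{(i)}=\{j^{(1)},\dots,j^{(i)}\}.$$

Then $x^{(i)}$ minimizes $\|y-Az\|$ over vectors supported in $S^{(i)}$. Soft-OMP computes

$$\tilde v^{(i)}=|A^*(y-A\tilde x^{(i-1)})|,\qquad \pi^{(i)}=\operatorname{softmax}(\tilde v^{(i)}/\tau).$$

Then $\tilde x^{(i)}$ minimizes $\|y-Az\|$ over $\operatorname{span}\{\pi^{(1)},\dots,\pi^{(i)}\}$.

**IHT and Soft-IHT.** Fix a sparsity $k<N$, a step size $\eta>0$ and a common starting point. With $M=I-\eta A^*A$, the iterations are

$$u^{(i)}=Mx^{(i-1)}+\eta A^*y,\qquad x^{(i)}=q^{(i)}\odot u^{(i)},$$

$$\tilde u^{(i)}=M\tilde x^{(i-1)}+\eta A^*y,\qquad \tilde x^{(i)}=\tilde q^{(i)}\odot\tilde u^{(i)}.$$

Here $\odot$ is the entrywise product, and $q^{(i)}$ is the indicator of the set $S^{(i)}$ of the $k$ largest entries of $|u^{(i)}|$. The mask $\tilde q^{(i)}$ is the sum of the first $k$ rows of $\operatorname{softsort}_\tau(|\tilde u^{(i)}|)$. The exact algorithms break ties by index.

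### 2.3. The gap issue

For OMP, put

$$g^{(i)}=v^{(i)}_{(1)}-v^{(i)}_{(2)},\qquad g^{(1:n)}=\min_{i\le n}g^{(i)}.$$

The Soft-OMP theorem of [9] gives accuracy $\epsilon<g^{(1:n)}/(2\|A\|)$ for $n$ steps if $\delta_n<1$ and

$$\tau\le\frac{g^{(1:n)}-2\|A\|\epsilon}{\log(C/\epsilon)},\qquad C=\sqrt{2n}\,(N-1)\,\frac{\sqrt{1-\delta_n}+2\sqrt n\|A\|}{1-\delta_n}\,\|y\|.\tag{2.2}$$

A union bound over all selection sequences only gives $g^{(1:n)}\ge\sigma N^{-O(n)}$ under (2.1).

The Soft-IHT theorem of [9] has the same form. Its gap is the least distance between *any* two entries of $|u^{(i)}|$, and its constant contains $\sum_{i<n}(k\|M\|)^i$. Since $\|M\|\ge1$ whenever $m<N$, the admissible temperature tends to zero with the depth.

## 3. Gap-free guarantees for unrolled greedy algorithms

### 3.1. Soft-OMP

We begin with a sharper form of (2.2). It removes the factor $2\|A\|$ and reduces the constant by a factor of order $\sqrt n\|A\|$. The proof is in Appendix A.

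**Proposition 3.1 (Tracking under a known gap).** *Let $n<N$ and $0<\alpha\le\alpha_n$, and put*

$$C_y=3\sqrt{2n}\,(N-1)\|y\|/\alpha^2.$$

*If $0<\epsilon<g^{(1:n)}$ and $\tau\log(C_y/\epsilon)\le g^{(1:n)}-\epsilon$, then*

$$\operatorname{argmax}\pi^{(i)}=j^{(i)}\quad\text{and}\quad\|x^{(i)}-\tilde x^{(i)}\|\le\epsilon\qquad\text{for all }i\in[n].\tag{3.1}$$

Our main result eliminates the gap.

**Theorem 3.2 (Soft-OMP approximates OMP without a gap assumption).** *Let $1\le n\le K\le D$ be integers with $n+K\le N$, and let $0<\alpha\le\alpha_{n+K}$. Suppose that*

$$\#\Big\{l:|a_l^*u|>\frac{\alpha\|u\|}{2\sqrt K}\Big\}\le D\qquad\text{for all }u\in\mathbb F^m,\tag{3.2}$$

*which always holds for $D=N$. For $p\in(0,1)$, put*

$$\Lambda=\log\frac{18nN}{p},\qquad\Gamma=\frac DK\Big(\frac{D^n}{p}\Big)^{1/K},\qquad g_*=2\cdot10^{-5}\,\frac{\alpha^3p\,\sigma}{n^2\,\Gamma\,\Lambda^{3/2}}.$$

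*Then, for every $y_0$ in (2.1), the following hold with probability at least $1-p$:*

*(i) Gap bound: $g^{(1:n)}\ge g_*$.*

*(ii) Approximation: (3.1) holds for all $0<\epsilon\le g_*/2$ and all*

$$0<\tau\le\frac{g_*}{2\log(C_y/\epsilon)}.$$

*Proof (sketch).* The full argument is in Appendix B.

- Call an unselected index a *rival* if it comes close to winning at some step. We first show that there are usually fewer than $K$ rivals. An input with $K$ rivals can be perturbed in many ways, by raising the scores of both winners and rivals. Each perturbed input comes from few original ones, by (3.2).
- We then reveal all but a small part of the noise. Only winners and rivals can now influence the run, and there are fewer than $n+K$ of them. Hence we can vary the score of any one index $j$ while freezing theirs.
- Along this direction, losing by at most $t$ is less likely than being selected, by a factor proportional to $t$. Only $i$ indices are selected in $i$ steps, so summing over $j$ and $i$ costs $n^2$ rather than $nN$. ∎

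**Corollary 3.3 (Rates under restricted isometry).** *For an absolute constant $c>0$, Theorem 3.2 applies with the following lower bounds on $g_*$.*

| | Hypothesis | Lower bound on $g_*$ |
|---|---|---|
| (a) | $\delta_{2n}<1$ | $c\,(1-\delta_{2n})^{3/2}p^{1+1/n}\sigma/(nN^2\Lambda^{3/2})$ |
| (b) | $\delta_{12n}\le1/2$ | $c\,p^{1+1/n}\sigma/(n^3\Lambda^{3/2})$ |
| (c) | $\delta_{12K}\le1/2$ for some $K\ge n\log(en)+\log(1/p)$ | $c\,p\,\sigma/(n^2\Lambda^{3/2})$ |

*Proof.* For (a), take $K=n$, $D=N$ and $\alpha^2=1-\delta_{2n}$.

If $\delta_{12K}\le1/2$, take $\alpha^2=1/2$. Any $12K$ indices counted in (3.2) would give $\sum_l|a_l^*u|^2>\frac32\|u\|^2$, which is impossible. So $D=12K$ is admissible, and $\Gamma=12(12K)^{n/K}p^{-1/K}$. The choice $K=n$ gives (b).

In (c), put $\kappa=K/n\ge\log(en)$. Then $(12K)^{n/K}=(12\kappa)^{1/\kappa}n^{1/\kappa}\le12e$ and $p^{-1/K}\le e$. ∎

The next result, proved in Appendix C, is a limitation of the algorithm itself. As $\epsilon\to0$, it matches the temperature in case (c) up to a factor $O(\Lambda^{3/2})$.

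**Proposition 3.4 (Optimality of the temperature).** *Let $\mathbb F=\mathbb R$, $A=I_N$, $2\le n<N$ and $0<p\le1/100$. Let $y_0=2\mu(e_1+\dots+e_n)$ with $\mu\ge\sigma\sqrt{2\log(N/p)}$, and let $0<\epsilon\le p\sigma/n^2$. If $\max_{i\le n}\|x^{(i)}-\tilde x^{(i)}\|\le\epsilon$ with probability at least $1-p$, then*

$$\tau\le\frac{102\,p\,\sigma}{n^2\log(\mu/(4n\epsilon))}.$$

**Remark 3.5 (No temperature works for every input).** For $A=I_2$ and $y=(1,-1)^\top$, every $\pi^{(i)}$ equals $(1/2,1/2)^\top$. Soft-OMP therefore returns zero at every depth and temperature, while OMP returns $y$ after two steps.

**Remark 3.6 (Recovery).** Zhang [16] proved that if $\delta_{31s}\le1/3$ and $x$ is $s$-sparse, then $\|x^{(30s)}-x\|\le C\|y-Ax\|$ for an absolute constant $C$. If $\delta_{360s}\le1/3$, Corollary 3.3(b) transfers this bound to Soft-OMP, up to $\epsilon$ and with probability $1-p$. For fixed $p$, the temperature is $\sigma/s^3$ up to logarithms. No decay or separation of the entries of $x$ is needed.

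### 3.2. Soft-IHT

For IHT, put $v^{(i)}=|u^{(i)}|$ and define the *leading gaps*

$$\hat g^{(i)}=\min_{r\le k}\big(v^{(i)}_{(r)}-v^{(i)}_{(r+1)}\big),\qquad\hat g^{(1:n)}=\inf_{i\le n}\hat g^{(i)}.$$

Let $\rho$ be the largest operator norm of a $k\times k$ submatrix of $M$. Then

$$\rho\le\min\{\|M\|,\ |1-\eta|+\eta\delta_{2k}\}.$$

**Theorem 3.7 (Soft-IHT approximates IHT at all depths).**

*(i) Deterministic bound: Let $n\in\mathbb N\cup\{\infty\}$ and $U=\sup_{1\le i\le n}\|x^{(i)}\|_\infty$, and put $\hat C=3kNU\sum_{0\le i<n}\rho^i$. If $\epsilon>0$ satisfies*

$$2\rho\epsilon<\hat g^{(1:n)}\qquad\text{and}\qquad\tau\log(\hat C/\epsilon)\le\hat g^{(1:n)}-2\rho\epsilon,$$

*then $\sup_{i\le n}\|x^{(i)}-\tilde x^{(i)}\|\le\epsilon$. If $x^{(0)}=0$, $\eta\le1$ and $\delta_{2k}<1$, then for every $n$*

$$\hat C\le\frac{5kN\|y\|}{\eta(1-\delta_{2k})^2}.$$

*(ii) Gap-free bound: Let $k\ge2$, $\eta=1$, $x^{(0)}=0$, $\delta_{3k}\le1/4$ and $p\in(0,1)$. Let $y=Ax+\sigma\xi$, where $x$ has exactly $k$ nonzero entries, with least modulus $x_{\min}\ge32\sigma\sqrt{k\log(2N/p)}$. With probability at least $1-p$,*

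$$\hat g^{(1:\infty)}\ge\hat g_*:=\sigma\Big(\frac{p}{N\log(\|x\|/\sigma)}\Big)^{C\log(2\|x\|/x_{\min})},$$

*where $C$ is an absolute constant. On this event, $\sup_{i\ge0}\|x^{(i)}-\tilde x^{(i)}\|\le\epsilon$ whenever $0<\epsilon\le\hat g_*$ and $\tau\le\hat g_*/(2\log(9kN\|y\|/\epsilon))$.*

*Proof (sketch).* For (i), split the error into a $k$-sparse part, measured in $\ell^2$, and the leakage of the soft mask, measured in $\ell^1$. Both propagate with factor $\rho$. For (ii), the support settles after logarithmically many steps. Each of these steps is separated from ties by a smaller portion of the noise. The details are in Appendix D. ∎

Part (i) also helps without noise. If IHT converges to the $k$-sparse signal and $N\ge k+2$, the entries of $u^{(i)}$ outside its support all tend to zero, and so does the gap used in [9]. The leading gaps have a positive limit when the signal has $k$ distinct nonzero magnitudes.

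## 4. Conclusions and future research

Gaussian noise supplies the gaps that Soft-OMP needs, and the largest temperature that works for all signals is $p\sigma/n^2$ up to logarithms. For Soft-IHT, the temperature need not decrease with the depth.

Three questions remain open. First, does the rate $n^{-2}$ hold under restricted isometry of order $O(n)$? Second, can the bound in Theorem 3.7(ii) be made polynomial? Third, what are the sharp constants? Ours are not optimized, and we make no claim about the best temperature for training.

## Appendix A. Proof of Proposition 3.1

We use standard least-squares perturbation identities (cf. [14]). Put $g=g^{(1:n)}$ and $\omega=\epsilon\alpha^2/(3\sqrt2\|y\|)$. Since $\epsilon<g\le\|y\|$ and $\alpha\le1$, we have $\alpha-\omega\ge0.76\,\alpha$. The condition on $\tau$ reads

$$\sqrt n\,(N-1)e^{-(g-\epsilon)/\tau}\le\omega.$$

We prove (3.1) by induction, together with $\|A(x^{(i)}-\tilde x^{(i)})\|\le\epsilon/2$. The latter is trivial for $i=0$.

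Assume it holds before step $i$. For each $l\le i$ we then have $\|\tilde v^{(l)}-v^{(l)}\|_\infty\le\epsilon/2$. So $j^{(l)}$ maximizes $\tilde v^{(l)}$ with margin at least $g-\epsilon$. Hence $\pi^{(l)}$ is a positive multiple of $e_{j^{(l)}}+E_l$, where $\|E_l\|_1\le\omega/\sqrt n$. The matrix $E=[E_1,\dots,E_i]$ satisfies $\|E\|\le\omega$ and $\|AE\|\le\omega$.

Let $G=[a_{j^{(1)}},\dots,a_{j^{(i)}}]$ and $\tilde G=G+AE$. The least singular value of $\tilde G$ is at least $\alpha-\omega$. Put

$$w=G^\dagger y,\quad\tilde w=\tilde G^\dagger y,\quad r=y-Gw,\quad\tilde r=y-\tilde G\tilde w,\quad\tilde P=\tilde G\tilde G^\dagger.$$

From $y=\tilde Gw+r-AEw$ we obtain

$$\tilde w-w=\tilde G^\dagger r-\tilde G^\dagger AEw,\qquad\tilde r-r=-\tilde Pr-(I-\tilde P)AEw.$$

Since $\tilde G^*r=(AE)^*r$,

$$\|\tilde G^\dagger r\|\le\frac{\omega\|r\|}{(\alpha-\omega)^2},\qquad\|\tilde Pr\|\le\frac{\omega\|r\|}{\alpha-\omega}.$$

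Moreover, $\|AEw\|\le\omega\|Gw\|/\alpha$ and $\|r\|^2+\|Gw\|^2=\|y\|^2$. The two terms of $\tilde r-r$ are orthogonal, so

$$\|\tilde r-r\|\le\frac{\omega\|y\|}{\alpha-\omega}\le\frac\epsilon2.$$

Finally,

$$\|\tilde x^{(i)}-x^{(i)}\|\le\|\tilde w-w\|+\omega\|\tilde w\|\le\frac{(\sqrt2+1)\,\omega\|y\|}{(\alpha-\omega)^2}\le\epsilon.\qquad∎$$

## Appendix B. Proof of Theorem 3.2

Part (ii) follows from part (i) and Proposition 3.1. The gap is homogeneous in $y$, so we take $\sigma=1$ in proving (i).

Call an injective Borel map *expanding* if it does not decrease the Lebesgue measure of any Borel set. Suppose $\Psi$ is expanding and a probability density $\varphi$ satisfies $\varphi\circ\Psi\ge\kappa\varphi$ on $\Omega$. Then $\mathbb P(\Psi(\Omega))\ge\kappa\,\mathbb P(\Omega)$.

**Lemma B.1.** *Let $F(z)=\max_r(|z-b_r|-\varrho_r)$ be a finite maximum on $\mathbb F$. Put $\nu(z)=\operatorname{ph}(z-b_r)$, where $r$ is the first maximizing index. For $h\ge0$, the map $\Psi(z)=z+h\nu(z)$ is expanding, and $F(\Psi(z))=F(z)+h$.*

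*Proof.* The function $F$ is convex and 1-Lipschitz, and $\nu(z)$ is a unit subgradient at $z$. This gives the identity. Subgradients are monotone, so $|\Psi(z)-\Psi(z')|\ge|z-z'|$. Thus $\Psi$ has a 1-Lipschitz inverse on its image. ∎

The next lemma compares a narrow loss with a win.

**Lemma B.2.** *Give $\mathbb F$ the standard Gaussian measure. Let $B\ge2$ and $0<h\le1/B$. Let $Z\subseteq\{\varrho-h\le|z-b|\le\varrho\}$ be Borel, and put $Z^+=\{z:\operatorname{dist}(z,Z)\le B+1\}$. Then*

$$\mathbb P(Z)\le4e^{-B^2/2}\,\mathbb P(Z^+)+7hB\,\mathbb P\big(Z^+\cap\{|z-b|>\varrho\}\big).$$

*Proof.* Split $Z$ into $Z_1=Z\cap\{|z|>B\}$ and $Z_2=Z\setminus Z_1$.

If $Z_1$ is nonempty, let $z_0$ be a point of least modulus $r_0\ge B$ in its closure. Then $\mathbb P(Z_1)\le e^{-r_0^2/2}$. The unit ball about $(1-B/r_0)z_0$ lies in $Z^+$, so $\mathbb P(Z^+)\ge\frac12e^{-(r_0-B+1)^2/2}$. Since $r_0^2-(r_0-B+1)^2\ge B^2-1$, we get $\mathbb P(Z_1)\le4e^{-B^2/2}\mathbb P(Z^+)$.

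To $Z_2$, apply the expanding maps $z\mapsto z+\ell h\operatorname{ph}(z-b)$ for $1\le\ell\le\lfloor1/(hB)\rfloor$. Up to null sets, the images are disjoint and lie in $Z^+\cap\{|z-b|>\varrho\}$. Each point moves by at most $1/B$, so each image has probability at least $e^{-9/8}\mathbb P(Z_2)$. There are at least $1/(2hB)$ images, and $2e^{9/8}<7$. ∎

A *path* is a tuple $J=(j_1,\dots,j_i)$ of distinct indices with $i\le n$. Its prefixes are denoted $J_r$. The *score* of $l$ at step $r$ along $J$ is $|a_l^*R_{J_{r-1}}y|$, and we write

$$c_r=a_{j_r}^*R_{J_{r-1}}y.$$

Any $n+1$ columns are linearly independent. So, almost surely, the scores of the indices outside $J_{r-1}$ are distinct and nonzero, for all $J$ and $r$. In particular, the selections of OMP form a path. For $l\notin J$, put

$$F_{J,l}(y)=\max_{r\le i}\big(|a_l^*R_{J_{r-1}}y|-|c_r|\big).$$

If $J$ is the OMP path of length $n$, the set of *rivals* is

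$$\mathcal R_\gamma=\{l\notin J:F_{J,l}(y)>-\gamma\}.$$

**Lemma B.3 (There are few rivals).** *Let $B\ge2$, $L\in\mathbb N$ and $\gamma=\alpha^2/(2BL)$. Then*

$$\mathbb P\big(|\mathcal R_\gamma|\ge K,\ \|A^*\xi\|_\infty\le B\big)\le D^n\Big(\frac{10eD}{KL}\Big)^K.$$

*Proof.* Put $\theta=\alpha^2/B=2L\gamma$. Fix a path $J$ of length $n$ and a set $T$ of $K$ indices outside $J$. Let $\Omega_{J,T}$ be the set of $y$ with OMP path $J$, with $T\subseteq\mathcal R_\gamma$, and with $\|A^*(y-y_0)\|_\infty\le B$.

**Part I: Perturbations.** Let $V=\operatorname{span}\{a_l:l\in J\cup T\}$. As linear coordinates for $y$, use

- the numbers $c_r$ for $r\le n$;
- the numbers $z_l=a_l^*R_Jy$ for $l\in T$;
- the component of $y$ in $V^\perp$.

These are coordinates for the following reason. The vectors $R_{J_{r-1}}a_{j_r}$ are orthogonal and have norm at least $\alpha$. The vectors $R_Ja_l$, $l\in T$, are orthogonal to them and form a matrix with least singular value at least $\alpha$.

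For $l\in T$, the difference $a_l^*R_{J_{r-1}}y-z_l$ depends only on $c=(c_r)$. So for fixed $c$, $F_{J,l}$ is a function of $z_l$ of the form in Lemma B.1. Given

$$h\in\{\theta,\theta-\gamma,\dots,\theta-(L-1)\gamma\}^T,$$

define $\Phi_{J,T,h}$ in two stages. First apply Lemma B.1 to each $z_l$, with shift $h_l$. Then replace each $c_r$ by $c_r+\theta\operatorname{ph}(c_r)$. Both stages are expanding, by Fubini's theorem.

The first stage adds a vector $u_1\in V$ orthogonal to the columns in $J$, with $\|u_1\|\le\theta\sqrt K/\alpha$. The second adds a vector $u_2$ in their span, with $\|u_2\|\le\theta\sqrt n/\alpha$. So $u=u_1+u_2$ satisfies $\|u\|\le\theta\sqrt{2K}/\alpha$.

On $\Omega_{J,T}$, the projection of $\xi$ onto $V$ has norm at most $B\sqrt{2K}/\alpha$. Hence

$$|u^*\xi|+\tfrac12\|u\|^2\le2K+K/4.$$

Since $e^{9/4}<10$, it follows that

$$\mathbb P\big(\Phi_{J,T,h}(\Omega_{J,T})\big)\ge10^{-K}\,\mathbb P(\Omega_{J,T}).\tag{B.1}$$

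**Part II: Overlaps.** Fix $y'$. We count the triples $(J,T,h)$ for which $y'=\Phi_{J,T,h}(y)$ with $y\in\Omega_{J,T}$.

Suppose $J_{r-1}$ is known. At $y'$, the score of $j_r$ at step $r$ is $|c_r|+\theta$, where $c_r$ is computed at $y$. At $y$, all scores at this step are at most $|c_r|$. So any $l$ that scores at least as much as $j_r$ at $y'$ satisfies

$$|a_l^*R_{J_{r-1}}u|\ge\theta>\frac{\alpha\|R_{J_{r-1}}u\|}{2\sqrt K}.$$

By (3.2), there are at most $D$ such indices. Thus $j_r$ is among the $D$ highest scorers at $y'$, however ties are ordered. This list depends only on $y'$ and $J_{r-1}$. Hence there are at most $D^n$ choices of $J$.

Given $J$, the second stage can be inverted without knowing $T$. This determines $y''=y+u_1$. For $l\in T$, Lemma B.1 gives

$$F_{J,l}(y'')\in(h_l-\gamma,h_l]\subseteq(\theta/2,\theta].\tag{B.2}$$

For every $l\notin J$, we have $F_{J,l}(y'')\le F_{J,l}(y)+|a_l^*u_1|\le|a_l^*u_1|$. Also $\theta/2\ge\alpha\|u_1\|/(2\sqrt K)$. By (3.2), at most $D$ indices satisfy $F_{J,l}(y'')>\theta/2$. This leaves at most $\binom DK$ choices of $T$. Finally, (B.2) determines $h$.

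**Part III: Summation.** There are $L^K$ values of $h$ for each pair $(J,T)$. Summing (B.1) over all triples gives

$$\Big(\frac L{10}\Big)^K\sum_{J,T}\mathbb P(\Omega_{J,T})\le D^n\binom DK\le D^n\Big(\frac{eD}K\Big)^K.$$

The sets $\Omega_{J,T}$ cover the event in the statement, up to a null set. ∎

*Proof of Theorem 3.2(i).* Set

$$B=\sqrt{2\Lambda},\quad L=\lceil30e\Gamma\rceil,\quad\gamma=\frac{\alpha^2}{2BL},\quad\lambda=\frac\gamma{5B},\quad h=\frac p{21Bn^2},\quad t=\alpha\lambda h.$$

Then $B\ge2$ and $L\le83\Gamma$, so

$$t\ge\frac{\alpha^3p}{17430\,n^2B^3\Gamma}\ge g_*.$$

Write $\xi=\sqrt{1-\lambda^2}\,\xi'+\lambda\xi''$, with $\xi'$ and $\xi''$ independent standard Gaussians. Let

$$\mathcal G=\{|\mathcal R_\gamma|<K,\ \|A^*\xi''\|_\infty\le B\}.$$

By Lemma B.3 and (1.1),

$$\mathbb P(\mathcal G^c)\le p/3+2Ne^{-B^2/2}.\tag{B.3}$$

Previously selected indices have score zero. So the event $\{g^{(1:n)}\le t\}$ is covered by the events

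$$\mathcal E_{i,j}=\big\{j\notin S^{(i)},\ v_j^{(i)}\ge v^{(i)}_{(1)}-t\big\},\qquad i\in[n],\ j\in[N].$$

We claim that

$$\mathbb P(\mathcal G\cap\mathcal E_{i,j})\le4e^{-B^2/2}+7hB\,\mathbb P(j\in S^{(i)}).\tag{B.4}$$

**Part I: Deleting $j$.** Fix $i$, $j$ and a path $J$ of length $i$ that avoids $j$. Let $\mathcal A_J$ be the event that $\mathcal G\cap\mathcal E_{i,j}$ occurs and the OMP path begins with $J$. Let

$$\mathcal C_J=\big\{|a_l^*R_{J_{r-1}}y|\le|c_r|\ \text{ for all }l\ne j,\ r\le i\big\}.$$

Up to null sets, $\mathcal C_J$ says that OMP with column $j$ deleted begins with $J$. These events are therefore almost surely disjoint. Moreover, almost surely,

$$\mathcal C_J\cap\big\{|a_j^*R_{J_{i-1}}y|>|c_i|\big\}\subseteq\{j\in S^{(i)}\}.\tag{B.5}$$

Indeed, if $j\notin S^{(i)}$, the runs with and without column $j$ agree for $i$ steps. Then $j$ cannot outscore $j_i$ at step $i$.

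**Part II: A free direction.** Let $T$ be the set of $l\notin J\cup\{j\}$ such that

$$|a_l^*(R_{J_{r-1}}y-\lambda\xi'')|\ge|c_r|-3\lambda B\quad\text{for some }r\le i.$$

We have

$$R_{J_{r-1}}y-\lambda\xi''=(y-\lambda\xi'')-(I-R_{J_{r-1}})y.$$

So these vectors, the numbers $c_r$ and the set $T$ depend only on $\xi'$ and $(I-R_J)\xi''$. Condition on this pair.

On $\mathcal A_J$, every $l\in T$ comes within $4\lambda B<\gamma$ of a winner. Thus $J\cup T\subseteq S^{(n)}\cup\mathcal R_\gamma$. We may therefore assume $|J\cup T|<n+K$, since otherwise $\mathcal A_J$ has conditional probability zero. Put

$$\beta=\|R_{J\cup T}a_j\|\ge\alpha,\qquad d=R_{J\cup T}a_j/\beta.$$

The unit vector $d$ lies in the range of $R_J$, and $R_J\xi''$ is still standard Gaussian on that range. Condition also on the component of $\xi''$ orthogonal to $d$. The only randomness left is the standard Gaussian scalar $\zeta=d^*\xi''$.

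As $\zeta$ varies, the scores along $J$ of all indices in $J\cup T$ stay fixed. Meanwhile $a_j^*R_{J_{i-1}}y=\lambda\beta(\zeta-b)$ for a constant $b$.

**Part III: Comparison.** Let $Z$ be the set of values of $\zeta$ for which $\mathcal A_J$ occurs, and suppose it is nonempty. With $\varrho=|c_i|/(\lambda\beta)$, we have $Z\subseteq\{\varrho-h\le|\zeta-b|\le\varrho\}$.

We check that $\mathcal C_J$ occurs for every $\zeta\in Z^+$. Its inequalities for $l\in J\cup T$ hold on $Z$ and do not depend on $\zeta$. For the other $l\ne j$, they follow from the definition of $T$, because $\|A^*\xi''\|_\infty\le2B+1<3B$ on $Z^+$.

Apply Lemma B.2 and (B.5), and remove the conditioning. This gives

$$\mathbb P(\mathcal A_J)\le4e^{-B^2/2}\,\mathbb P(\mathcal C_J)+7hB\,\mathbb P\big(\mathcal C_J\cap\{j\in S^{(i)}\}\big).$$

Summing over $J$ proves (B.4).

Finally, $\sum_{i\le n}\sum_j\mathbb P(j\in S^{(i)})\le n^2$. By (B.3) and (B.4),

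$$\mathbb P(g^{(1:n)}\le t)\le\frac p3+6nNe^{-B^2/2}+7hBn^2=p.\qquad∎$$

## Appendix C. Proof of Proposition 3.4

Put $t=100p/n^2$. Let $X$ count the pairs $j<l\le n$ with $|\xi_j-\xi_l|\le t$. Each pair has probability at least $0.4t$, so $\mathbb EX\ge10p$.

Disjoint pairs are independent. Given the two variables of one pair, each of the fewer than $2n$ overlapping pairs has probability at most $t$. Hence $\mathbb EX^2\le(\mathbb EX)^2+3\,\mathbb EX$, and

$$\mathbb P(X>0)\ge\frac{\mathbb EX}{\mathbb EX+3}>2p.$$

By (1.1), $\sigma\|\xi\|_\infty<\mu$ with probability at least $1-p$. So there is an outcome where this bound holds, $X>0$, and Soft-OMP is $\epsilon$-accurate. Fix such an outcome.

Then $y_j>\mu>|y_l|$ for $j\le n<l$, and OMP selects the elements of $[n]$ in decreasing order of $\xi_j$. At some step $i\le n$, an index $l\notin S^{(i)}$ loses by at most $\sigma t$. Since $\|\tilde v^{(i)}-v^{(i)}\|_\infty\le\epsilon$,

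$$\pi_l^{(i)}\ge e^{-(\sigma t+2\epsilon)/\tau}\,\|\pi^{(i)}\|_\infty.\tag{C.1}$$

On the other hand, for $r\le i$,

$$\frac{\tilde x^{(r)}-\tilde x^{(r-1)}}{y_{j^{(r)}}}=e_{j^{(r)}}+E_r,\qquad\|E_r\|\le\frac{2\epsilon}\mu.$$

The matrix $E=[E_1,\dots,E_i]$ has norm at most $2\sqrt n\,\epsilon/\mu\le1/2$. So these $i$ vectors are independent, and they form a basis of $\operatorname{span}\{\pi^{(1)},\dots,\pi^{(i)}\}$.

Write $\pi^{(i)}=\sum_rb_r(e_{j^{(r)}}+E_r)$. Restricting to $S^{(i)}$ gives $\|b\|/2\le\sqrt n\,\|\pi^{(i)}\|_\infty$. Therefore

$$\pi^{(i)}_l\le\|E\|\,\|b\|\le\frac{4n\epsilon}\mu\,\|\pi^{(i)}\|_\infty.$$

Comparing with (C.1) yields $\tau\log(\mu/(4n\epsilon))\le\sigma t+2\epsilon\le102\,p\sigma/n^2$. ∎

## Appendix D. Proof of Theorem 3.7

**(i)** Put $g=\hat g^{(1:n)}\le U$ and $\Sigma=\sum_{0\le i<n}\rho^i$. Write $\tilde x^{(i)}-x^{(i)}=b^{(i)}+f^{(i)}$, where

$$b^{(i)}=(\tilde u^{(i)}-u^{(i)})_{S^{(i)}},\qquad f^{(i)}=(\tilde q^{(i)}-q^{(i)})\odot\tilde u^{(i)},$$

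and $b^{(0)}=f^{(0)}=0$. Let $\Delta_i=\|b^{(i)}\|+\|f^{(i)}\|_1$.

We have $\tilde u^{(i)}-u^{(i)}=M(b^{(i-1)}+f^{(i-1)})$. The vector $b^{(i-1)}$ is $k$-sparse, and $f^{(i-1)}$ can be expanded in coordinate vectors. Hence

$$\|(\tilde u^{(i)}-u^{(i)})_S\|\le\rho\,\Delta_{i-1}\qquad\text{whenever }|S|\le k.\tag{D.1}$$

Suppose $\Delta_{i-1}\le\epsilon$. Then $\|\tilde u^{(i)}-u^{(i)}\|_\infty\le\rho\epsilon<g/2$. So $|\tilde u^{(i)}|$ and $|u^{(i)}|$ have the same $k$ leading indices. Each leading entry of $|\tilde u^{(i)}|$ differs from all other entries by at least $g-2\rho\epsilon$.

Each of the first $k$ softsort rows is therefore within $2Ne^{-(g-2\rho\epsilon)/\tau}$ of its coordinate vector in $\ell^1$. Since $\|\tilde u^{(i)}\|_\infty\le3U/2$,

$$\|f^{(i)}\|_1\le3kNUe^{-(g-2\rho\epsilon)/\tau}\le\epsilon/\Sigma.$$

With (D.1), this gives $\Delta_i\le\rho\Delta_{i-1}+\epsilon/\Sigma$. By induction, $\Delta_i\le(\epsilon/\Sigma)\sum_{r<i}\rho^r\le\epsilon$, which proves the error bound.

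Under the additional hypotheses, $1-\rho\ge\eta(1-\delta_{2k})$ and $\|x^{(i)}\|\le\rho\|x^{(i-1)}\|+\sqrt2\,\eta\|y\|$. Thus $U\le\sqrt2\|y\|/(1-\delta_{2k})$, and the bound on $\hat C$ follows.

**(ii)** By (i), only the gap bound needs proof. Scale so that $\sigma=1$, and let $S=\operatorname{supp}x$. Every principal submatrix of $M$ of size at most $3k$ has norm at most $1/4$. Below, $C_1,C_2,\dots$ are absolute constants.

**Part I: The support settles.** We use the standard contraction argument for IHT (see [6, Chapter 6]). With probability at least $1-p/2$, we have $\|A^*\xi\|_\infty\le\sqrt{2\log(2N/p)}$. Work on this event throughout Part I.

Let $W=S\cup S^{(i)}$. Since $x^{(i)}$ is a best $k$-term approximation of $u^{(i)}_W$,

$$\|x^{(i)}-x\|\le2\|(u^{(i)}-x)_W\|\le\tfrac12\|x^{(i-1)}-x\|+2\sqrt{2k}\,\|A^*\xi\|_\infty.$$

Thus $\|x^{(i)}-x\|\le2^{-i}\|x\|+x_{\min}/4$. For $i\ge n_0:=\lceil\log_2(4\|x\|/x_{\min})\rceil$, this is at most $x_{\min}/2$, so $S^{(i)}=S$.

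In particular, $\|x^{(n_0+1)}-x^{(n_0)}\|\le x_{\min}$, and later differences contract by $1/4$. For any $n_1\ge1$ we obtain

$$\|u^{(i)}-u^{(n_0+n_1)}\|_\infty\le\tfrac43\,4^{-n_1}x_{\min}\qquad(i\ge n_0+n_1).\tag{D.2}$$

**Part II: Frozen supports.** Let $\mathbf S=(S_1,\dots,S_i)$ be a sequence of $k$-sets, possibly empty. Define a linear map $U_{\mathbf S}$ by

$$w^{(0)}=0,\qquad w^{(r)}=(Mw^{(r-1)}+A^*y)_{S_r},\qquad U_{\mathbf S}\,y=Mw^{(i)}+A^*y.$$

If $\mathbf S$ lists the actual supports of IHT, then $U_{\mathbf S}\,y=u^{(i+1)}$. Induction gives $\|w^{(r)}\|\le\frac43\sqrt k\,\|A^*y\|_\infty$, so

$$\|U_{\mathbf S}\,y\|_\infty\le2\sqrt k\,\|A^*y\|_\infty\qquad\text{for all }y.\tag{D.3}$$

Now take $y=Az$, with $z$ supported on a pair $H$. Then

$$w^{(r)}-z=\big(M(w^{(r-1)}-z)\big)_{S_r}-z_{S_r^c}.$$

Since $2k+2\le3k$, this gives $\|w^{(r)}-z\|\le\frac43\|z\|$ and then $\|(U_{\mathbf S}Az-z)_H\|\le\frac13\|z\|$. The two columns indexed by $H$ form a matrix of norm at most $\sqrt{5/4}$. So the two rows of $U_{\mathbf S}$ indexed by $H$ form a matrix $V$ with $VV^*\succeq I/4$.

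Consequently, for fixed $\bar y$, $\lambda>0$ and a standard Gaussian $\xi'$, the vector $V(\bar y+\lambda\xi')$ is distributed as $\lambda/2$ times a standard Gaussian in $\mathbb F^2$ plus an independent vector.

The modulus of a shifted scalar standard Gaussian has density at most $3$. This is clear over $\mathbb R$. Over $\mathbb C$, split a circle into four graphs of slope at most one over the coordinate axes; each contributes at most $1/\sqrt\pi$. A union bound over $H$ now gives

$$\mathbb P\big(\text{two entries of }|U_{\mathbf S}(\bar y+\lambda\xi')|\text{ are within }t\big)\le C_1N^2t/\lambda.\tag{D.4}$$

**Part III: One noise scale per step.** Let $Q=(N\log\|x\|/p)^{C_2}$ with $C_2$ large, and put $B=\sqrt{2\log Q}$. Let $p_i=\mathbb P(\hat g^{(1:i)}\le Q^{-i})$, with $p_0=0$.

Fix $i\ge0$ and put $\lambda=Q^{-i}/(16\sqrt kB)$. Write

$$y=\bar y+\lambda\xi',\qquad y^\circ=\bar y+\lambda\xi^\circ,$$

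where $\bar y,\xi',\xi^\circ$ are independent and $\xi',\xi^\circ$ are standard Gaussian. Then $y^\circ$ has the same law as $y$. Let $\mathbf S$ list the first $i$ supports of IHT on $y^\circ$.

By (1.1) and (D.3), outside an event of probability $2N/Q$, every frozen-support map sends $y-y^\circ$ to a vector of $\ell^\infty$ norm at most $Q^{-i}/4$. Outside a further event of probability $p_i$, the run on $y^\circ$ has $\hat g^{(1:i)}>Q^{-i}$. Induction on the step then shows that the run on $y$ also has supports $\mathbf S$, with $\hat g^{(1:i)}>Q^{-i}/2$.

The pair $(\bar y,\mathbf S)$ is independent of $\xi'$. Applying (D.4) conditionally, with $t=Q^{-i-1}$, gives

$$p_{i+1}\le p_i+C_3N^3B/Q.$$

At $i=n_0$, apply (D.4) instead to the $n_1$ sequences obtained by appending $0,\dots,n_1-1$ copies of $S$ to $\mathbf S$. On the event of Part I, these are the actual supports. So (D.2) and the bound $\hat g^{(1:n_0+n_1)}>Q^{-n_0-1}$ both hold, except with probability at most

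$$p/2+C_3(n_0+n_1)N^3B/Q.$$

Choose $n_1=\lceil\log_4(6x_{\min}Q^{n_0+1})\rceil$. Then $n_0+n_1\le C_4\log\|x\|\log Q$, so the exceptional probability is at most $p$ once $C_2$ is large enough.

The leading gap is 2-Lipschitz in $\ell^\infty$. By (D.2), we conclude that $\hat g^{(1:\infty)}\ge Q^{-n_0-1}/2$, which is the stated bound for a suitable $C$. ∎
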